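# On the Identifiability of Nonlinear ICA: Sparsity by Counting Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear independent component analysis (ICA) asks when independent sources can be recovered from an unknown nonlinear mixture. Zheng, Ng and Zhang (2022) gave an answer that needs no auxiliary variables, based on a condition on the Jacobian of the mixing function called *Structural Sparsity*. Their proof extracts a permutation from a determinant expansion, uses it to align two supports, and excludes all remaining entries by contradiction. We prove the same theorem without the determinant, the alignment or the contradiction. The proof rests on two facts: an invertible linear map preserves dimensions, and it preserves intersections. It also applies to undercomplete mixtures and to one source at a time.

## 1 Introduction

In nonlinear ICA one observes $\mathbf x=\mathbf f(\mathbf s)$, where the sources $\mathbf s$ are independent and the invertible map $\mathbf f$ is unknown. The best one can hope for is to recover the sources up to their order and an invertible transformation of each. For linear mixtures of non-Gaussian sources, independence is enough (Comon, 1994). For nonlinear mixtures it is not, since many functions of $\mathbf x$ have independent coordinates and still mix the sources (Hyvärinen and Pajunen, 1999).

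One remedy is to observe an auxiliary variable given which the sources are independent (Hyvärinen et al., 2019). Another is to restrict the mixing function (Taleb and Jutten, 1999). Zheng et al. (2022) take the second route and restrict which sources influence which observations. Their main theorem has since been extended to undercomplete mixtures (Zheng and Zhang, 2023), multidimensional factors (Matthes et al., 2025) and sets of latent variables (Zheng et al., 2026).

The proofs of that theorem known to us follow a strategy of Lachapelle et al. (2022). They first show that the support of an invertible matrix contains a permutation, and then show that the matrix in question has no other nonzero entry. The first fact is proved from the Leibniz formula and has become a standard lemma (e.g., Lachapelle et al., 2023, Lemma B.1). The strategy remains in use: Cheng et al. (2026, Prop. 1) compare the sizes of true and estimated row supports by way of such a permutation.

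In this work, we show that no permutation has to be found in advance. We regard each row support as a subspace. The sparsity bound then forces the true subspaces to be mapped *onto* the estimated ones, and intersecting them shows that axes are mapped onto axes (Thm. 1). The complete proof is in Appx. A.1. It uses no result from the works above.

Comparing and intersecting subspaces is an established technique in linear dictionary learning (Hillar and Sommer, 2015; Garfinkle and Hillar, 2019), and we owe it to that literature. Indeed, Structural Sparsity is what Garfinkle and Hillar call the *singleton intersection property*, which they use for regular families of supports of equal size. Our contribution is the observation that this technique, with one sum of dimensions, replaces the whole combinatorial part of the proof of Zheng et al. (2022).

## 2 Preliminaries

The data are generated by

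$$p_{\mathbf s}(\mathbf s)=\prod_{i=1}^n p_{s_i}(s_i),\qquad \mathbf x=\mathbf f(\mathbf s). \tag{1}$$

The sources range over $\mathcal S=\mathbb R^n$ or, more generally, over a convex open set $\mathcal S$ such as a product of intervals. Other domains are discussed in Sec. 4.

An estimated model represents the same observations as $\mathbf x=\hat{\mathbf f}(\hat{\mathbf s})$, where $\hat{\mathbf f}$ is a diffeomorphism onto the image of $\mathbf f$. Thus $\hat{\mathbf s}=\mathbf h(\mathbf s)$ with $\mathbf h:=\hat{\mathbf f}^{-1}\circ\mathbf f$. When $\mathbf f$ is also a diffeomorphism, the chain rule gives

$$\mathbf J_{\hat{\mathbf f}}(\hat{\mathbf s})=\mathbf J_{\mathbf f}(\mathbf s)\,\mathbf T(\mathbf s),\qquad\text{where}\quad \mathbf T(\mathbf s)=\mathbf J_{\mathbf h}(\mathbf s)^{-1}. \tag{2}$$

One continuous derivative suffices throughout.

**Notations.** Vectors are rows, and $e_1,\dots,e_n$ is the standard basis. Matrices act on the right, so $e_k\mathbf M=\mathbf M_{k,:}$ is the $k$th row of $\mathbf M$, and $V\mathbf M$ is the image of a subspace $V$. For a set $\mathcal F$ of index pairs, $\mathcal F_{i,:}:=\{j:(i,j)\in\mathcal F\}$.

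**Definition 1.** The *coordinate subspace* of $I\subseteq\{1,\dots,n\}$ is $\mathbb R^n_I:=\operatorname{span}\{e_j:j\in I\}$.

It has dimension $|I|$, and $\mathbb R^n_I\cap\mathbb R^n_{I'}=\mathbb R^n_{I\cap I'}$.

**Definition 2.** The *support* of a matrix is the set of positions of its nonzero entries. The support of a matrix-valued function is the set of positions at which it does not vanish identically.

Following Zheng et al. (2022), we write $\mathcal F$ and $\hat{\mathcal F}$ for the supports of $\mathbf J_{\mathbf f}$ and $\mathbf J_{\hat{\mathbf f}}$. The symbol $\mathrm T$ stands for a constant matrix whose support is that of the function $\mathbf T(\cdot)$. We abbreviate

$$V_i:=\mathbb R^n_{\mathcal F_{i,:}},\qquad \hat V_i:=\mathbb R^n_{\hat{\mathcal F}_{i,:}}.$$

These subspaces do not depend on $\mathbf s$.

## 3 Identifiability by Counting Dimensions

### 3.1 Nonlinear ICA with Structural Sparsity

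We first state the main theorem of Zheng et al. (2022), keeping their numbering of the assumptions. Our proof is given in Appx. A.1.

**Theorem 1** (Zheng et al., 2022, Thm. 1)**.** *Consider the model in Eq. (1) under the following assumptions:*

*i. The mixing function $\mathbf f$ is a diffeomorphism.*

*ii. For each $i\in\{1,\dots,n\}$, there are points $\mathbf s^{(\ell)}$, $1\le\ell\le|\mathcal F_{i,:}|$, and a matrix $\mathrm T$ such that the rows $\mathbf J_{\mathbf f}(\mathbf s^{(\ell)})_{i,:}$ span $V_i$ and each row $[\mathbf J_{\mathbf f}(\mathbf s^{(\ell)})\mathrm T]_{i,:}$ lies in $\hat V_i$.*

*iii. $|\hat{\mathcal F}|\le|\mathcal F|$.*

*iv. (Structural Sparsity) Each $k\in\{1,\dots,n\}$ has a set $\mathcal C_k$ of rows with $\bigcap_{i\in\mathcal C_k}\mathcal F_{i,:}=\{k\}$.*

*Then there are a permutation $\sigma$ and invertible functions $g_1,\dots,g_n$ of one variable such that $h_{\sigma(k)}(\mathbf s)=g_k(s_k)$ for all $k$ and $\mathbf s$.*

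The matrix $\mathrm T$ may vary with $i$ and need not be invertible.

**Intuition.** Let $n=3$ and let the row supports be $\{1,2\}$, $\{2,3\}$ and $\{3,1\}$, so that the $V_i$ are the three coordinate planes. By Assumption ii, $\mathbf T(\mathbf s)$ sends each plane into a coordinate subspace. By Assumption iii, these three subspaces have total dimension at most six, so each is exactly the image of its plane. Two distinct coordinate planes meet in an axis, and so $\mathbf T(\mathbf s)$ sends axes to axes. The general proof is the same.

**Comparison with the earlier proof.** The proof of Zheng et al. (2022, Appx. A.1) can be written more briefly than it is printed, so we compare logical steps instead of length.

| Step | Earlier proof | Proof in Appx. A.1 |
|---|---|---|
| Use Assumption ii | Obtain zeros of $\mathbf T(\mathbf s)$ | The same |
| Find a permutation | Expand $\det\mathbf T(\mathbf s)$ and select a nonzero term | Not needed |
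| Align the supports | Relabel $\mathcal F$ by that permutation and embed it in $\hat{\mathcal F}$ | Not needed |
| Use Assumption iii | Count entries | Count dimensions |
| Use Assumption iv | Suppose there is an extra entry, choose a separating row, apply the first step again, and undo the relabeling to reach a contradiction | Intersect both sides of an equality |

The two omitted steps have not been moved into a lemma or replaced by a matching theorem. The permutation appears only at the end, as the list of axes onto which the axes are mapped.

### 3.2 Undercomplete Mixtures and Single Sources

The proof never uses that the Jacobian has $n$ rows, and to identify $s_k$ it needs only the rows in $\mathcal C_k$. This gives the following statement, proved in Appx. A.2.

**Corollary 1.** *Let $\mathbf f$ and $\hat{\mathbf f}$ be diffeomorphisms onto the same $n$-dimensional submanifold of $\mathbb R^m$, where $m\ge n$.*

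*(a) Thm. 1 holds with $i$ ranging over $\{1,\dots,m\}$.*

*(b) Let $\mathcal C$ be a set of rows with $\bigcap_{i\in\mathcal C}\mathcal F_{i,:}=\{k\}$. Suppose that Assumption ii holds for each $i\in\mathcal C$ and that $\sum_{i\in\mathcal C}|\hat{\mathcal F}_{i,:}|\le\sum_{i\in\mathcal C}|\mathcal F_{i,:}|$. Then some coordinate of $\mathbf h$ is an invertible function of $s_k$ alone.*

Part (a) is the undercomplete theorem of Zheng and Zhang (2023, Thm. 3.1), with its spanning assumption read for all $m$ rows. Part (b) makes no sparsity or spanning assumption on the rows outside $\mathcal C$.

## 4 Discussion and Conclusion

**The assumptions.** We have simplified the proof and kept the hypotheses. In particular, Assumption ii involves the estimated model as well as the true one, because $\mathrm T$ and $\hat V_i$ depend on $\hat{\mathbf f}$. Independence of the sources plays no part in our proof or in the original one.

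**The domain.** Zheng et al. (2022) do not specify $\mathcal S$. Their proof ends at the identity $\mathbf T(\mathbf s)=\mathbf D(\mathbf s)\mathbf P$, with $\mathbf D(\mathbf s)$ diagonal and $\mathbf P$ a permutation matrix, which they treat as equivalent to the conclusion. Our proof gives this identity, with one fixed $\mathbf P$, on every open set $\mathcal S$. Convexity is used only to integrate it, and every connected open product of subsets of $\mathbb R$ is convex.

Some such convention is needed in any proof. Take standard Gaussian sources on $\mathbb R\times(\mathbb R\setminus\{0\})$, let $\mathbf f$ be the identity, and let $\hat{\mathbf f}(\hat{\mathbf s})=(\hat s_1\operatorname{sgn}\hat s_2,\hat s_2)$. All four assumptions hold with $\mathrm T$ the identity matrix, yet $h_1(\mathbf s)=s_1\operatorname{sgn}s_2$ depends on both sources.

**Conclusion.** Each of the three structural assumptions has one role. Assumption ii gives inclusions of subspaces, Assumption iii makes them equalities, and Assumption iv cuts them down to axes. It would be interesting to know which other sparsity-based identifiability results can dispense with the permutation lemma in the same way.

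## A Proofs

### A.1 Proof of Theorem 1

**Theorem 1** (restated)**.** *Under Assumptions i–iv, there are a permutation $\sigma$ and invertible functions $g_k$ such that $h_{\sigma(k)}(\mathbf s)=g_k(s_k)$ for all $k$ and $\mathbf s$.*

*Proof.* Let $\mathbf s\in\mathcal S$. By Assumption ii, $\mathrm T$ sends a spanning set of $V_i$ into $\hat V_i$, so its rows $e_j\mathrm T$ with $j\in\mathcal F_{i,:}$ lie in $\hat V_i$. The same rows of $\mathbf T(\mathbf s)$ lie there too, since $\mathbf T(\mathbf s)$ is zero wherever $\mathrm T$ is. Hence

$$V_i\,\mathbf T(\mathbf s)\subseteq\hat V_i\qquad\text{for every } i. \tag{3}$$

As $\mathbf T(\mathbf s)$ is invertible, the dimensions on the left sum to $|\mathcal F|$. Those on the right sum to $|\hat{\mathcal F}|$, which is at most $|\mathcal F|$ by Assumption iii. So every inclusion in Eq. (3) is an equality.

A bijection preserves intersections, so Assumption iv gives

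$$(\mathbb R e_k)\,\mathbf T(\mathbf s)=\Big(\bigcap_{i\in\mathcal C_k}V_i\Big)\mathbf T(\mathbf s)=\bigcap_{i\in\mathcal C_k}\hat V_i. \tag{4}$$

The left side is a line, and the right side is a coordinate subspace that does not depend on $\mathbf s$. Both therefore equal a fixed axis $\mathbb R e_{\sigma(k)}$.

Multiplying by $\mathbf J_{\mathbf h}(\mathbf s)=\mathbf T(\mathbf s)^{-1}$ shows that $\nabla h_{\sigma(k)}(\mathbf s)=e_{\sigma(k)}\mathbf J_{\mathbf h}(\mathbf s)$ is a nonzero multiple of $e_k$ at every $\mathbf s$. In particular $\sigma(k)$ determines $k$, so $\sigma$ is a permutation. Moreover, $h_{\sigma(k)}$ is constant on each convex slice $\{\mathbf s\in\mathcal S:s_k=c\}$, so $h_{\sigma(k)}(\mathbf s)=g_k(s_k)$. The function $g_k$ has nonvanishing derivative on an interval, and is therefore invertible. ∎

### A.2 Proof of Corollary 1

*Proof.* The map $\mathbf h$ is still a diffeomorphism between open subsets of $\mathbb R^n$, so Eq. (2) holds with an invertible $n\times n$ matrix $\mathbf T(\mathbf s)$. For (a), repeat Appx. A.1 with $i$ ranging over $\{1,\dots,m\}$.

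For (b), Eq. (3) holds for each $i\in\mathcal C$. Summing dimensions over $\mathcal C$ makes these inclusions equalities, which gives Eq. (4) with $\mathcal C_k=\mathcal C$. As before, some fixed coordinate of $\mathbf h$ has a gradient that is everywhere a nonzero multiple of $e_k$, and so it is an invertible function of $s_k$ alone. ∎
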